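# A Query-Optimal Backtracking Scheme for Stochastic Point Location in Any Dimension with a Fixed, Faulty Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the Stochastic Point Location (SPL) problem in $d$ dimensions. A Learning Mechanism must find a point of an unknown convex set $K\subseteq[0,1]^d$ of volume at least $N^{-d}$. It queries a fixed separation oracle. Given the past, each response is correct with probability at least a known $p>1/2$, and is otherwise arbitrary. On the line, a walk that backtracks on a tree of intervals absorbs such faults at a constant factor in cost. We prove that a constant factor suffices in every dimension, and that the factor does not depend on the dimension. Our scheme errs with probability at most $\delta$ and uses
$$O\!\left(\frac{d\ln N+\ln(1/\delta)}{(2p-1)^2}\right)$$
queries in expectation. This order is optimal when $p\le 0.9$, $\delta\le 1/3$, and $N$ is large in terms of $p$ alone. For fixed $p$, the scheme also minimizes a convex function through a fixed, faulty first-order oracle with $O(d\ln(2/\varepsilon))$ queries and success probability $2/3$. This is the order needed without faults. The scheme keeps a convex set of inequalities, which it dilates when a response is confirmed and erodes when it is not. We count queries only, and do not claim polynomial running time.

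**Keywords:** Stochastic Point Location, Noisy Binary Search, Cutting Planes, Convex Optimization, Controlled Random Walk.

## 1 Introduction

A search that discards half of its domain at every step is fast, but one false response can ruin it. In the Stochastic Point Location (SPL) problem [13], a Learning Mechanism (LM) looks for a point on a line. An Environment tells it to go left or right, and is correct only with probability $p$. The Hierarchical Stochastic Searching on the Line (HSSL) scheme of Yazidi, Granmo, Oommen and Goodwin [17] lets the LM undo its mistakes. It walks on a tree of intervals, tests the ends of its current interval, and climbs back when the test fails.

The stated purpose of these schemes is to learn parameters in optimization. Most optimization problems have many parameters. In $d$ dimensions, "left or right" becomes a halfspace through the query point, and bisection becomes a cutting-plane method. With correct responses, $\Theta(d\ln N)$ queries locate a convex target of volume $N^{-d}$. Protecting every query by a majority vote multiplies this cost by about $\ln(d\ln N)$. We ask whether backtracking can remove that factor, as it does on the line.

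The obvious extension fails. An interval has two ends, but a bounded polytope has at least $d+1$ facets. Testing them all at each step costs a factor $d$. Testing each cut only a constant number of times lets a constant fraction of false cuts through, and any one of them may exclude the target.

We therefore do not keep a region that is meant to contain the target. We keep a convex set of *inequalities* that the target is believed to satisfy. A confirmed response dilates this set by a segment, and an unconfirmed one erodes it by a segment. Two facts drive the analysis:

- Erosion by a segment removes no more mass than dilation by that segment adds.
- Erosion reduces the worst violation at the target by at least as much as dilation increases it.

The LM thus never has to identify which of its past cuts were false. The false cuts that it rejects pay, on average, for the false cuts that it accepts.

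## 2 Related Work

Oommen [13] solved the SPL problem by a random walk on a grid. HSSL [17] replaces the grid by a tree, and is asymptotically optimal when $p$ exceeds the golden ratio conjugate $(\sqrt5-1)/2$. Noisy search on the line was also studied by Burnashev and Zigangirov [4], and by Feige, Raghavan, Peleg and Upfal [9], who used a backtracking walk on a tree. Gu and Xu [10] give sharp bounds. Feige et al. also showed that for some problems, such as parity, the logarithmic cost of repetition cannot be avoided.

Without faults, convex minimization takes $O(d\ln(1/\varepsilon))$ queries by the center-of-gravity method [11], and Vaidya [15] gave a polynomial-time cutting-plane method. On the cube this order is optimal, even for randomized algorithms with bounded error [3, 11].

Emamjomeh-Zadeh and Kempe [8] gave a general multiplicative-weights method for faulty feedback. When it is applied to halfspaces through the centerpoint theorem, its hypothesis forces $p\to1$ as $d$ grows, and its bound has order $d^2\ln N$ even at $p=1$. Paes Leme, Podimata and Schneider [14] optimize with corrupted gradients by updating a log-concave density. Their guarantee is a regret bound that grows linearly with the total corruption. Diakonikolas, Gouleakis and Tzamos [7] and Chen, Koehler, Moitra and Yau [5] learn halfspaces in polynomial time from samples with noisy labels. We know of no earlier method that tolerates a constant rate of faults with $O(d\ln N)$ queries, uniformly in $d$.

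Several of our ingredients are borrowed. The asymmetric step sizes follow the leaky hinge loss of [5, 7]. Our query point is the Santaló point of a function [1], and the quantity that it minimizes starts as the universal barrier of Nesterov and Nemirovskii [12]. Progress is also measured by the growth of a dual volume in rescaling algorithms for noiseless feasibility [6]. The new step is to use erosion as the backtracking move.

### 2.1 Contributions

- We give a scheme that reaches the target whenever cuts can be checked with any fixed statistical advantage (Theorem 1).
- For a fixed separation oracle with arbitrary faults, we prove the bound in the abstract for every $p>1/2$ (Theorem 2). The simplest version uses two queries per step and works when $p>(\sqrt5-1)/2$. This is the condition of HSSL, now in every dimension.
- We obtain the corresponding result for convex minimization (Theorem 3).
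- We treat Environments that may choose a new cut at every query, but whose only fault is to reverse it (Theorem 4). Here repeated queries need not agree even when they are correct.
- We prove matching lower bounds for Theorems 2 and 4 at large $N$ (Theorem 5).

## 3 Combining Cutting Planes with Backtracking

The scheme is a controlled random walk on convex sets of affine functions. We write $r_+=\max(r,0)$. All strategies are assumed measurable, and all constants hidden in $O(\cdot)$ are absolute.

### 3.1 Definitions

**Target:** Let $\Omega=[0,1]^d$. The target is an unknown compact convex set $K\subseteq\Omega$ of positive volume. Put
$$L=d+\ln(1/\operatorname{vol}K).$$
A nonzero vector $g$ is *valid at $x$* if $\langle g,y-x\rangle\ge0$ for all $y\in K$.

**States:** Identify the affine function $\ell(y)=\langle\xi,y\rangle-b$ with $(\xi,b)\in\mathbb R^{d+1}$, and write $d\ell=d\xi\,db$. The initial state is the cone
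$$D_0=\{\ell:\ell\le0\text{ on }\Omega\}=\Big\{(\xi,b):b\ge\sum_i(\xi_i)_+\Big\}.$$
A *state* is a convex polyhedron $D$ such that, for some finite $M$,
$$\{\ell:\ell\le -M\text{ on }\Omega\}\subseteq D\subseteq\{\ell:\ell\le M\text{ on }\Omega\}.\tag{1}$$
A state is closed and convex and contains a translate of $D_0$, so $D+D_0\subseteq D$. Hence $D=\{(\xi,b):b\ge F(\xi)\}$ for a finite convex function $F$.

**Penalty:** Each $\ell\in D$ stands for the belief that $\ell\le0$ on $K$. The penalty of a point is its worst violation,
$$V_D(y)=\sup_{\ell\in D}\ell(y).$$
By (1), $V_D$ is bounded on $\Omega$. Also $V_{D_0}=0$ on $\Omega$.

**Query Point and Progress:** Define the mass
$$Z_D(x)=\int_De^{\ell(x)}\,d\ell=\int_{\mathbb R^d}e^{\langle\xi,x\rangle-F(\xi)}\,d\xi .$$
Direct integration gives $Z_{D_0}(x)=\prod_i[x_i(1-x_i)]^{-1}$ in the open cube, and $+\infty$ elsewhere. By (1), $e^{-M}Z_{D_0}\le Z_D\le e^MZ_{D_0}$. So the Laplace transform $Z_D$ is smooth and strictly convex in the open cube, and tends to infinity at its boundary.

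The *query point* $x(D)$ is the unique minimizer of $Z_D$. The *progress* is $P(D)=\ln Z_D(x(D))$. In particular $P(D_0)=d\ln4$. The gradient vanishes at $x=x(D)$, so
$$\int_D\xi\,e^{\ell(x)}\,d\ell=0.\tag{2}$$

**Dilation and Erosion:** Let $x=x(D)$ and $g\ne0$. Put $u(y)=\kappa\langle g,x-y\rangle$, where $\kappa>0$ is fixed below. Then $u(x)=0$, and $g$ is valid exactly when $u\le0$ on $K$. For $t\ge0$ define
$$D\oplus tu=\{\ell+su:\ell\in D,\ 0\le s\le t\},\qquad D\ominus tu=\{\ell\in D:\ell+tu\in D\}.$$
Both are states, since they are polyhedra satisfying (1) with $M+t\max_\Omega|u|$ in place of $M$. They play the roles of the moves to a child and to the parent in HSSL. The definitions give, on $\Omega$,
$$V_{D\oplus tu}=V_D+tu_+,\qquad V_{D\ominus tu}\le V_D-tu_+.\tag{3}$$

**Step Length:** Let $m$ be the measure $e^{\ell(x)}d\ell/Z_D(x)$ on $\mathbb R^{d+1}$, so that $m(D)=1$. Since $u(x)=0$, the density of $m$ is constant on every line parallel to $u$. Such a line meets $D$ in a compact segment or not at all. This follows from (1), because $u$ takes both signs on $\Omega$.

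Dilation by $tu$ extends each of these segments by $tu$. By Fubini's theorem, $m(D\oplus tu)=1+tA$, where $A>0$ is the weighted measure of the set of lines that meet $D$. It is finite because $D\oplus tu$ is a state, and it is proportional to $\kappa$. We choose $\kappa$ so that $A=1$, that is,
$$Z_{D\oplus u}(x)=2Z_D(x).\tag{4}$$

### 3.2 Responses from the Environment and the Decision Rule

We first use an abstract form of feedback, which Section 4 builds from ordinary queries. In one *round* at a point $x$, the LM obtains a nonzero vector $g$ and a verdict, *Accept* or *Reject*.

Let $0\le\beta<\alpha\le1$. The rounds are *$(\alpha,\beta)$-checked* if the following hold whenever $x\notin K$:

- **(A)** $\Pr(\text{Accept}\mid\text{past})\ge\alpha$.
- **(B)** $\Pr(\text{Accept}\mid\text{past},g)\le\beta$ whenever $g$ is not valid at $x$.

Nothing else is assumed. In particular, an adversary who knows $K$ and the past may choose $g$.

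Set $C_1=2\cdot10^7$ and $\gamma=(\alpha-\beta)/(2C_1)$. We have not tried to optimize the constants. The LM starts at $D_0$. In round $n=0,1,\dots$ it uses the point $x_n=x(D_n)$, forms $u$ from $g$ by (4), and moves according to Table 1.

**Table 1.** The next state, given the verdict in state $D_n$

| Next state $D_{n+1}$ | Verdict |
|---|---|
| $D_n\oplus\gamma(1-\beta)u$ | Accept |
| $D_n\ominus\gamma\beta u$ | Reject |

**Theorem 1:** *Suppose that the rounds are $(\alpha,\beta)$-checked, and let $\tau=\min\{n:x_n\in K\}$. The scheme of Table 1, which needs to know only $d$, $\alpha$ and $\beta$, satisfies*
$$E[\tau]\le\frac{4C_1\,\big(d+\ln(1/\operatorname{vol}K)\big)}{(\alpha-\beta)^2}.$$

### 3.3 Analysis of the Scheme

We use two published inequalities.

**Functional Santaló inequality [1].** Let $H$ be convex on $\mathbb R^d$, with $0<\int e^{-H}<\infty$ and $\int\xi e^{-H(\xi)}d\xi=0$. Let $H^*(z)=\sup_\xi(\langle\xi,z\rangle-H(\xi))$. Then $\int e^{-H}\int e^{-H^*}\le(2\pi)^d$.

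**Borell's lemma [2].** Let $\rho$ be a probability measure with a log-concave density. Let $S$ be a convex set, symmetric about the origin, with $\rho(S)=\theta>1/2$. Then $1-\rho(rS)\le\theta\big((1-\theta)/\theta\big)^{(r+1)/2}$ for all $r\ge1$.

The first lemma says that large progress is possible only if the target is heavily penalized. Let $W(D)$ be the average of $V_D$ over $K$.

**Lemma 1:** *Every state satisfies $P(D)\le W(D)+d\ln(2\pi)+\ln(1/\operatorname{vol}K)$.*

*Proof.* Let $x=x(D)$ and $H(\xi)=F(\xi)-\langle\xi,x\rangle$. Then $\int e^{-H}=e^{P(D)}$, and $e^{-H}$ has barycenter $0$ by (2). Moreover $H^*(z)=V_D(x+z)$. The Santaló inequality and Jensen's inequality give
$$(2\pi)^de^{-P(D)}\ \ge\ \int_Ke^{-V_D}\ \ge\ \operatorname{vol}(K)\,e^{-W(D)}.\qquad\square$$

The second lemma controls the progress in one move. The query point changes after the move, and we must show that this has only a second-order cost, with a constant independent of $d$.

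**Lemma 2:** *Let $D$ be a state, let $g\neq0$ be arbitrary, and let $u$ satisfy (4). For $0\le t\le1/C_1$,*
$$P(D\oplus tu)\ge P(D)+t-C_1t^2,\qquad P(D\ominus tu)\ge P(D)-t-C_1t^2.$$

*Proof.* Let $x$ and $m$ be as in Section 3.1.

*Step 1: the added and removed regions.* By (4), the weighted measure on the lines parallel to $u$ that meet $D$ is a probability measure. Draw a line from it. Let $T$ be the last point of $D$ on this line in the direction $u$. On this line, dilation adds the points $T+su$ with $0<s\le t$. Erosion removes only points $T-su$ with $0\le s<t$. Thus, for measurable $\phi\ge0$,
$$\int_{(D\oplus tu)\setminus D}\phi\,dm=\int_0^tE\,\phi(T+su)\,ds,\qquad \int_{D\setminus(D\ominus tu)}\phi\,dm\le\int_0^tE\,\phi(T-su)\,ds.\tag{5}$$
These relations hold for every $t\ge0$. In particular, $m(D\oplus tu)=1+t$ and $m(D\ominus tu)\ge1-t$.

*Step 2: a moment bound.* Fix $z\in\mathbb R^d\setminus\{0\}$, and consider the linear functional $X(\ell)=\ell(x+z)-\ell(x)=\langle\xi,z\rangle$. Scale $z$ by a positive factor so that $\int_D|X|\,dm=1$. By (2),
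$$\int_DX\,dm=0,\qquad\int_DX_+\,dm=\tfrac12.\tag{6}$$
We claim that, with $B=1000$,
$$E|X(T+su)|\le B\qquad\text{for }|s|\le1/8.\tag{7}$$

Let $\rho$ be $8/9$ times the restriction of $m$ to $D\oplus\frac18u$. It is a probability measure with a log-concave density. Markov's inequality on $D$ gives $\rho(|X|\le10)\ge\frac89\cdot\frac9{10}=\frac45$. By Borell's lemma, $\rho(|X|>10r)\le2^{-r-1}$ for $r\ge1$. Therefore
$$\int|X|\,d\rho\le10\Big(1+\frac1{4\ln2}\Big)<14.$$
Put $a=X(T)$, $c=X(u)/8$ and $I=\int_0^1|a+vc|\,dv$. The first relation in (5), with $t=1/8$, gives $E[I]\le8\cdot\frac98\cdot14=126$. For any real $a$ and $c$ we have $|a+c/2|\le I$ and $|c|\le4I$. Hence $|a+vc|\le7I$ for $|v|\le1$. Since $7\cdot126<B$, this proves (7).

*Step 3: moving the query point.* Let $D'$ be either of the two new states. By (5) and (7), the integral of $|X|$ over the symmetric difference of $D$ and $D'$ is at most $Bt$. With (6), this gives
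$$\int_{D'}X\,dm\ge-Bt,\qquad\int_{D'}X_+\,dm\ge\tfrac12-Bt\ge\tfrac14.$$
As $m(D')\le2$, the Cauchy–Schwarz inequality yields $\int_{D'}X_+^2\,dm\ge1/32$. Now use $e^r\ge1+r+r_+^2/2$. For every $\lambda\ge0$,
$$\frac{Z_{D'}(x+\lambda z)}{Z_D(x)}=\int_{D'}e^{\lambda X}dm\ \ge\ m(D')-\lambda Bt+\frac{\lambda^2}{64}\ \ge\ m(D')-16B^2t^2.$$
Every point of $\mathbb R^d$ has the form $x+\lambda z$ for some such $z$ and $\lambda$. Consequently $e^{P(D')-P(D)}\ge1+r$, where $r=\pm t-16B^2t^2$, with the plus sign for dilation. Here $|r|\le2t\le1/2$, so
$$\ln(1+r)\ge r-r^2\ge\pm t-(16B^2+4)t^2\ge\pm t-C_1t^2.\qquad\square$$

**Proof of Theorem 1.** Define
$$Y_n=W(D_n)-P(D_n)+d\ln(2\pi)+\ln(1/\operatorname{vol}K).$$
Lemma 1 gives $Y_n\ge0$. Initially, $Y_0=d\ln(\pi/2)+\ln(1/\operatorname{vol}K)\le L$.

Consider a round $n<\tau$. Condition on the past and on $g$, and let $a(g)$ be the conditional probability of Accept. The expected signed step is
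$$a(g)\gamma(1-\beta)-(1-a(g))\gamma\beta=\gamma(a(g)-\beta).$$
Let $\bar u\ge0$ be the average of $u_+$ over $K$. By (3), the expected change in $W$ is at most $\gamma(a(g)-\beta)\bar u$. If $g$ is valid, then $\bar u=0$. If $g$ is not valid, then $a(g)\le\beta$ by (B). In both cases $W$ does not increase in expectation.

By Lemma 2, the expected change in $P$ is at least $\gamma(a(g)-\beta)-C_1\gamma^2$. Hence
$$E[Y_{n+1}\mid\text{past},g]\le Y_n-\gamma(a(g)-\beta)+C_1\gamma^2.$$
Since $Y_{n+1}\ge0$, we may average over $g$. By (A),
$$E[Y_{n+1}\mid\text{past}]\le Y_n-\frac{(\alpha-\beta)^2}{4C_1}\qquad\text{on }\{n<\tau\}.$$
Summing over the rounds gives
$$0\le E[Y_{\min(n,\tau)}]\le L-\frac{(\alpha-\beta)^2}{4C_1}\,E[\min(n,\tau)].$$
Letting $n\to\infty$ completes the proof. $\square$

## 4 Query Complexity Results

We now apply Theorem 1 to concrete Environments. The LM knows $d$ and $p$ throughout.

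### 4.1 Faulty Separation Oracles

A *fixed separation oracle* is a map $G$ on $\Omega$, unknown to the LM. It equals the symbol IN on $K$, and a valid vector at each $x\notin K$. An Environment has *effectiveness $p$* if, conditionally on the past, it answers a query at $x$ by $G(x)$ with probability at least $p$. Its other responses are arbitrary, and may depend on $K$, on $G$ and on the past.

**Theorem 2:** *Consider a fixed separation oracle and an Environment of effectiveness $p$.*

*(a) If $p>(\sqrt5-1)/2$, then the scheme with two queries per round reaches $K$ after at most $4C_1L/(p^2+p-1)^2$ rounds in expectation.*

*(b) Let $p>1/2$, $N\ge2$ and $0<\delta\le1/3$ be given, and suppose that $\operatorname{vol}K\ge N^{-d}$. There is an LM that outputs a point of $K$ with probability at least $1-\delta$, and whose expected number of queries is*
$$O\!\left(\frac{d\ln N+\ln(1/\delta)}{(2p-1)^2}\right).$$

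*Proof.* (a) Query $x$ twice. Replace any response that is not a nonzero vector by the coordinate vector $e_1$. Let $g$ be the first response, and accept if the second equals it.

Suppose that $x\notin K$. Both responses equal $G(x)$ with probability at least $p^2$. If $g$ is not valid, then $g\ne G(x)$, so the second response equals $g$ with conditional probability at most $1-p$. The rounds are therefore $(p^2,1-p)$-checked, and Theorem 1 applies.

(b) An *amplified query* repeats a query $\lceil5/(2p-1)^2\rceil$ times and returns a most frequent response. By the Azuma–Hoeffding inequality, it is correct with conditional probability at least $1-e^{-5/2}>0.9$. It suffices to use $O(d\ln N+\ln(1/\delta))$ amplified queries in expectation.

The LM works in epochs. In each epoch it runs the scheme of (a), with effectiveness $0.9$, from $D_0$ for $n$ rounds. By (a) and Markov's inequality, a suitable $n=O(d\ln N)$ ensures that one of the $n$ points lies in $K$ with probability at least $1/2$.

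It then tests these points in turn. Let $h=\lceil\log_9(3n/\delta)\rceil$. A test repeatedly makes an amplified query at its point and keeps a counter $S$, starting at $0$. The counter rises by one on IN and falls by one otherwise. The test fails at $-1$ and passes at $h$. The LM outputs the first point that passes. If none does, it starts a new epoch.

- At a point outside $K$, $9^S$ is a supermartingale and $S$ has drift at most $-0.8$. The test passes with probability at most $9^{-h}$, and has expected length at most $1.25$.
- At a point of $K$, $9^{-S}$ is a supermartingale and $S$ has drift at least $0.8$. The test passes with probability at least $8/9$, and has expected length at most $1.25h$.

Each epoch thus ends the search with conditional probability at least $4/9$. In expectation there are fewer than $3$ epochs, at most $3n$ tests outside $K$, and at most $9/8$ tests inside $K$. The probability of a wrong output is at most $3n9^{-h}\le\delta$. The expected number of amplified queries is $O(n+h)$. $\square$

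The inequality $p^2>1-p$ has the same meaning in HSSL. By Table 1 of [17], at an internal node containing the target, that scheme selects the correct child with probability $p^2$ and the parent with probability $1-p$.

### 4.2 Convex Minimization

Let $f$ be convex and continuous on $\Omega$. A *fixed first-order oracle* assigns to each interior point $x$ the value $f(x)$ and one subgradient $f'(x)$. Effectiveness is defined as before, so a faulty response may falsify both.

**Theorem 3:** *Consider a fixed first-order oracle and an Environment of effectiveness $p>1/2$. For $0<\varepsilon<1$, there is an LM that always makes $O\big(d\ln(2/\varepsilon)/(2p-1)^2\big)$ queries and, with probability at least $2/3$, outputs $\hat x$ with*
$$f(\hat x)-\min_\Omega f\le\varepsilon\Big(\max_\Omega f-\min_\Omega f\Big).$$

*Proof.* Let $K$ be the set of acceptable outputs, and let $x^*$ be a minimizer. By convexity $K\supseteq(1-\varepsilon)x^*+\varepsilon\Omega$, so $\operatorname{vol}K\ge\varepsilon^d$. For an interior point $x\notin K$ and for $y\in K$, we have $\langle f'(x),y-x\rangle\le f(y)-f(x)<0$. So $-f'(x)$ is valid.

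Run the scheme of Theorem 2(a) on the negated subgradients, using amplified queries. Its analysis uses only the responses outside $K$. Hence, for a suitable power of two $n=O(d\ln(2/\varepsilon))$, one of the first $n$ points lies in $K$ with probability at least $5/6$.

Select among these points by a knockout tournament, as in [9]. At level $j=1,2,\dots$, read the value of each survivor as a most frequent value in $4(j+3)$ amplified queries. In each pair, the smaller reading wins. A reading is wrong with probability at most $e^{-1.28(j+3)}$.

The least true value among the survivors is preserved if both readings in the match of one best survivor are correct. The tournament therefore fails with probability at most $2\sum_{j\ge1}e^{-1.28(j+3)}<1/6$. It uses at most $\sum_{j\ge1}4(j+3)\,n\,2^{1-j}=O(n)$ amplified queries. $\square$

For fixed $p$ and small $\varepsilon$, this matches the lower bound for an oracle without faults [3, 11].

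### 4.3 Environments That Reverse Their Advice

In the original SPL problem, a fault reverses the direction. For such faults the oracle need not be fixed. A *reversing Environment* answers a query at $x\notin K$ in two steps. It first chooses any valid vector $v$, possibly at random and adaptively. It then reports $v$ or $-v$. Conditionally on the past and on $v$, it reports $v$ with probability at least $p$. The search ends when a query lies in $K$.

**Theorem 4:** *Against every reversing Environment with $p>1/2$, the LM can reach $K$ with $O\big(L/(2p-1)^2\big)$ queries in expectation.*

*Proof.* Make one query per round, obtain the report $w$, and toss a fair coin. On heads, take $g=w$ and Accept. On tails, take $g=-w$ and Reject. Condition (A) holds with $\alpha=1/2$.

If $g$ is not valid, then $v=-g$. Given the past and $v$, the event $g=-v$ has probability $1/2$. The event that $g=-v$ and the verdict is Accept has probability at most $(1-p)/2$. So (B) holds with $\beta=1-p$. Apply Theorem 1 with $\alpha-\beta=p-1/2$. $\square$

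### 4.4 Optimality

**Theorem 5:** *Let $1/2<p<1$, $\Delta=2p-1$ and $0<\delta\le1/3$. Let $N\ge\max(\Delta^{-4},10^{10})$ be an integer. Suppose that an LM has the success guarantee of Theorem 2(b). Then its worst-case expected number of queries is at least*
$$\frac{d\ln N}{12\Delta^2}.$$
*The same bound holds for reaching targets of volume $N^{-d}$ against reversing Environments. If $p\le0.9$, an LM with the guarantee of Theorem 2(b) also needs $c\ln(1/\delta)/\Delta^2$ queries in expectation, for an absolute $c>0$.*

*Proof.* Let $I_j=[(j-1)/N,\,j/N]$. Take $K=I_{J_1}\times\dots\times I_{J_d}$, where the $J_i$ are independent and uniform on $\{1,\dots,N\}$. Call the $i$-th coordinate of a point *right* if it lies in $I_{J_i}$.

At $x\notin K$, let $G(x)=\pm e_i$, where $i$ is the first wrong coordinate and the sign points toward $I_{J_i}$. The Environment reports IN truthfully, and reverses each vector independently with probability $1-p$. It belongs to both of our models. Treat the output of the LM as a final, free query.

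A query has *level $i$* if its first $i-1$ coordinates are right. It *clears* level $i$ if its $i$-th coordinate is right as well. Put $n=\lfloor\ln N/(4\Delta^2)\rfloor$. We claim that, with probability at least $2/3$, none of the first $n+1$ queries of level $i$ clears it.

Fix the random choices of the LM, the indices other than $J_i$, and the reversals applied to responses about earlier coordinates. Until level $i$ is cleared, the run is determined by the signs $\sigma_1,\sigma_2,\dots$ reported at queries of level $i$.

For an arbitrary sign sequence, let $z_k$ be the $i$-th coordinate of the $k$-th such query, computed as though the level had not been cleared. Put $z_k=0$ if there is no such query. Then $z_k$ is a function of $\sigma_1,\dots,\sigma_{k-1}$.

Let $Q_1$ be the law of $(J_i,\sigma_1,\dots,\sigma_n)$ under which each $\sigma_k$ points from $z_k$ toward $I_{J_i}$ with conditional probability $p$. When $z_k\in I_{J_i}$, regard $+$ as the correct sign. This agrees with the real run until the level is cleared. Let $Q_0$ be the law under which the signs are fair and independent of $J_i$.

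Let $\mathcal E$ be the event that $I_{J_i}$ contains one of $z_1,\dots,z_{n+1}$. A point lies in at most two intervals, so $Q_0(\mathcal E)\le2(n+1)/N$. Each sign contributes a factor $1\pm\Delta$ to $dQ_1/dQ_0$, whose second moment under $Q_0$ is therefore $(1+\Delta^2)^n\le N^{1/4}$. By the Cauchy–Schwarz inequality and $\Delta^{-2}\le\sqrt N$,
$$Q_1(\mathcal E)^2\le\frac{2(n+1)}{N^{3/4}}\le\frac{2\,(1+\frac14\ln N)}{N^{1/4}}\le\frac19.$$
This proves the claim.

A successful run clears every level, and success has probability at least $2/3$. So for each $i$, with probability at least $1/3$, the LM pays for at least $n+1$ queries whose first wrong coordinate is $i$. These sets of queries are disjoint for different $i$. The expected total is at least $d(n+1)/3\ge d\ln N/(12\Delta^2)$. Some fixed $K$ costs at least this average.

For the last assertion, take two disjoint cubes of side $1/N$, with oracles $G_1$ and $G_2$. Each of the two Environments reports its own oracle's response with probability $p$, and the other's otherwise. The relative entropy between them is at most $\Delta\ln(p/(1-p))\le3\Delta^2$ per query when $p\le0.9$.

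The LM distinguishes the two Environments with both error probabilities at most $\delta$. By the chain rule and data processing for relative entropy, as in Wald's bound [16], its expected number of queries is at least
$$\frac{(1-2\delta)\ln((1-\delta)/\delta)}{3\Delta^2}\ \ge\ \frac{c\ln(1/\delta)}{\Delta^2}.\qquad\square$$

## 5 Conclusions

We have shown that backtracking removes the logarithmic cost of faulty responses from convex search in every dimension. With a fixed oracle of effectiveness $p>1/2$, feasibility and minimization cost $O((2p-1)^{-2})$ times the worst-case number of queries needed without faults. For feasibility at fine resolution, this factor has the optimal order. The scheme walks on sets of inequalities, and erosion takes the place of the move to a parent node.

The results have two limits. First, the Environment must allow some check of its cuts, as a fixed oracle or a reversing Environment does. Second, the constants are large and the polyhedra $D_n$ may become very complicated, so the scheme is not a practical algorithm as it stands. Whether the bound of Theorem 2 can be attained in polynomial time remains open.
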